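\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\parabold}[1]{\medskip\noindent\textbf{#1.\;}}

\title{A Short Proof of the Quadratic Approximation Theorem\\
for Hyper Input Convex Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Hundrieser, Kong and Schmidt-Hieber that Hyper Input Convex Neural Networks (HyCNNs) with even layer widths $d_1,\dots,d_L$ approximate $x^2$ on $[0,1]$ with error at most $1/(7.99\prod_\ell d_\ell^2)$. For the maxout activation, the proof is one induction, which starts from the tangent lines of the parabola and uses one telescoping identity. It applies to all widths $d_\ell\geq 2$, needs no skip connections, and gives the smaller error $1/(8\prod_\ell (d_\ell+1)^2)$. This value is exactly optimal, even among maxout networks with weights of arbitrary sign. For the log-sum-exp activation, a Taylor expansion gives arbitrarily small error.
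\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper gives a new proof of the main approximation theorem for Hyper Input Convex Neural Networks (HyCNNs), which $(i)$ takes about one page, $(ii)$ treats even and odd widths alike, and $(iii)$ produces a best possible maxout network of the given size.

\parabold{Approximation under a convexity constraint}
Input convex neural networks (ICNNs, \citealp{amos2017}) enforce convexity by allowing only non-negative weights between hidden layers. With ReLU activations, they need at least of order $\varepsilon^{-1/2}$ neurons to approximate $x^2$ on $[0,1]$ to precision $\varepsilon$. \citet{hks2026} proved this and proposed HyCNNs, in which the ReLU is replaced by a maxout unit \citep{goodfellow2013} or by its log-sum-exp smoothing with parameter $\tau>0$. Their main result (Theorem~3.3 in their paper) says that for every depth $L$, all even widths $d_1,\dots,d_L$ and every $\tau\geq 0$, some HyCNN $h$ of this shape satisfies
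\begin{align}\label{eq:HKS}
  \sup_{x\in[0,1]}|h(x)-x^2|\leq \frac{1}{7.99\prod_{\ell=1}^L d_\ell^2}.
\end{align}
Hence $O(\log(1/\varepsilon))$ parameters suffice for a HyCNN.

The only proofs we are aware of are the two in \citet[Appendix~B.3]{hks2026}. The general one carries three sums of hinge functions through the network, with a coefficient recursion tuned to the total depth. It locates the kinks of each new neuron, computes the jumps of its derivative, and then exhibits two systems of non-negative weights that restore the induction hypothesis. This last step uses that the widths are even. The second proof is restricted to width two and relies on the sawtooth series of \citet{yarotsky2017}. A separate layerwise perturbation argument passes from $\tau=0$ to $\tau>0$.

\parabold{Networks with exponentially many pieces}
Repeated folding of an interval is the standard source of exponentially many affine pieces in deep networks \citep{montufar2014,telgarsky2016,yarotsky2017}. It also gives short linear descriptions of tangent envelopes of the parabola \citep{beach2022}. The product $\prod_\ell(d_\ell+1)$ is familiar from the counting of pieces of univariate networks with unconstrained weights \citep{serra2018}.

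Exponential growth without subtraction was obtained by \citet{hrubes2021}, who generate a polygon with $2^{\Omega(n)}$ vertices by $O(n)$ Minkowski sums and convex hulls. On support functions these operations are sums and maxima, and we claim no novelty for the idea of refining polygons in this way. In general, however, forbidding negative weights can increase the size of a maxout network exponentially \citep{hertrich2026}.

\parabold{Contributions}
The simplification comes from the choice of induction hypothesis. The tangent to the parabola at $s$ is $x\mapsto x^2-(x-s)^2$. We show that every layer makes available a whole family of the same form,
\[
  x\mapsto x^2-\big(t(x)-s\big)^2,\qquad s\in[0,\delta],
\]
where $t$ is some function with values in $[0,\delta]$, and that a layer of $d$ neurons divides $\delta$ by $d+1$. Nothing about $t$ is needed except its range. The proof therefore tracks no kink locations and sums no series, and the error can be read off from the hypothesis. All weights between layers are convex combinations, so their signs need no separate check.

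From \citet{hks2026} we keep the idea of working with an even and an odd convex function whose difference oscillates. For $\tau>0$ we use the classical observation that finite differences of a smooth activation approximate monomials, see \citet{pinkus1999}. The outcome is Theorem~\ref{thm:main}, which strengthens \eqref{eq:HKS}.

\parabold{Paper organization}
Section~\ref{sec:HyCNNs} recalls the architecture and fixes notation. Section~\ref{sec:approximation} states the lower bounds and the approximation theorem, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the supplementary material. To check \eqref{eq:HKS}, it is enough to read Section~\ref{sec:HyCNNs} and Appendix~\ref{app:main}.

\section{HyCNNs and Averages of Neurons}\label{sec:HyCNNs}

\parabold{Architecture}
We only need scalar inputs $x\in\RR$. A \emph{HyCNN} with $L\geq 1$ hidden layers of widths $(d_1,\dots,d_L)$ is a function
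\begin{align}\label{eq:HyCNN}
  h(x)=V_L\bz_L+W_Lx+b_L,\qquad
  \bz_{\ell+1}=\overline\sigma_\tau\big(V_\ell^1\bz_\ell+W_\ell^1x+\bb_\ell^1,\;V_\ell^2\bz_\ell+W_\ell^2x+\bb_\ell^2\big)\in\RR^{d_{\ell+1}},
\end{align}
where $\ell=0,\dots,L-1$ and $\bz_0=0$. The entries of $V_\ell^1,V_\ell^2,V_L$ are non-negative, and all other parameters are arbitrary. The activation acts coordinatewise and is given by
\[
  \overline\sigma_0(a_1,a_2)=\max(a_1,a_2),\qquad
  \overline\sigma_\tau(a_1,a_2)=\tau\log\big(e^{a_1/\tau}+e^{a_2/\tau}\big)\quad\text{for }\tau>0.
\]
The coordinates of $\bz_\ell$, viewed as functions of $x$, are the \emph{neurons} of layer $\ell$. A (standard or leaky) \emph{ReLU ICNN} has instead the layers $\bz_{\ell+1}=\sigma(V_\ell\bz_\ell+W_\ell x+\bb_\ell)$, with $V_\ell\geq0$ entrywise and $\sigma(a)=\max(\rho a,a)$ for some $\rho\in[0,1)$. In both cases the activation is convex and non-decreasing, so by induction all neurons and their arguments are convex in $x$.

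\parabold{Averages of neurons}
Let $\calA_0$ be the set of affine functions on $[0,1]$. Once the layers $1,\dots,\ell$ of a HyCNN have been chosen, let $\calA_\ell$ be the set of functions on $[0,1]$ of the form
\[
  \text{(a convex combination of the neurons of layer $\ell$)}+\text{(a constant)}.
\]
The following rules are immediate from this definition and \eqref{eq:HyCNN}.
\begin{itemize}
  \item[(R1)] The set $\calA_\ell$ is closed under convex combinations and under adding constants.
  \item[(R2)] If $\tau=0$ and $f,g\in\calA_\ell$, then $\max(f,g)$ can be chosen as a neuron of layer $\ell+1$.
  \item[(R3)] Every function in $\calA_L$ can be chosen as the output.
\end{itemize}

\begin{remark}[Skip connections]\label{rem:skip}
A network built by these rules reads the input only in its first layer, that is, all $W$ with index $\ell\geq1$ vanish. Its hidden layers are thus those of a GroupMax network \citep{warin2023} with groups of size two.
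\end{remark}

\section{Approximation of Quadratic Functions}\label{sec:approximation}

We first record what no network of a given size can do, and then show that HyCNNs reach this limit. The proofs are in Appendix~\ref{app:proofs}.

\parabold{Limits on expressivity}
The next two statements are known in substance, see \citet{serra2018}, \citet{eckle2019} and \citet[Proposition~3.1 and Theorem~3.2]{hks2026}. They play no role in the proof of \eqref{eq:HKS}. We include them so that the optimality claim and the comparison with ICNNs are self-contained.

\begin{proposition}\label{prop:pieces}
Let $f\colon\RR\to\RR$ be a network with hidden layers of widths $(d_1,\dots,d_L)$.
\begin{itemize}
  \item[(i)] If $f$ has the form \eqref{eq:HyCNN} with $\tau=0$ and weights of arbitrary sign, then $f$ consists of at most $\prod_{\ell=1}^L(d_\ell+1)$ affine pieces.
  \item[(ii)] If $f$ is a ReLU ICNN, then $f$ consists of at most $1+d_1+2\sum_{\ell=2}^Ld_\ell$ affine pieces.\footnote{\citet{hks2026} state this bound without the leading $1$. Their argument counts kinks, and a single ReLU already has two pieces. The correction does not affect any rate.}
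\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:lower}
Every continuous $g\colon[0,1]\to\RR$ that consists of at most $k$ affine pieces satisfies
\[
  \sup_{x\in[0,1]}|g(x)-x^2|\geq\frac1{8k^2}
  \qquad\text{and}\qquad
  \int_0^1|g(x)-x^2|\,dx\geq\frac1{16k^2}.
\]
\end{theorem}

\parabold{Expressivity of HyCNNs}
We now state the main result.

\begin{theorem}[Optimal Quadratic Approximation]\label{thm:main}
Let $L\geq1$ and $d_1,\dots,d_L\geq2$ be integers, and let $\tau\geq0$. Then some HyCNN $h$ with activation $\overline\sigma_\tau$ and widths $(d_1,\dots,d_L)$ satisfies
\begin{align}\label{eq:main}
  \sup_{x\in[0,1]}|h(x)-x^2|\leq\frac1{8\prod_{\ell=1}^L(d_\ell+1)^2}.
\end{align}
If $\tau>0$, the right-hand side can be replaced by any positive number.
\end{theorem}

Theorem~\ref{thm:main} contains \eqref{eq:HKS}. For $\tau=0$, Proposition~\ref{prop:pieces}(i) and Theorem~\ref{thm:lower} show that \eqref{eq:main} is an equality and that negative weights would not reduce the error. By Remark~\ref{rem:skip}, this optimum is attained without skip connections.

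The exponential gap between the two architectures also follows. A HyCNN of width two reaches the error $9^{-L}/8$ with $O(L)$ parameters. A ReLU ICNN with $M$ neurons has at most $2M$ pieces, so it reaches the uniform error $\varepsilon$ only if $M\geq(32\varepsilon)^{-1/2}$.

\begin{remark}[Interpretation of Theorem~\ref{thm:main}]
Let $\tau=0$ and consider a first layer of width $d$. Draw the tangents to the parabola at the $d+2$ points $0,\delta,2\delta,\dots,1$, where $\delta=1/(d+1)$. Let $E$ and $O$ be the upper envelopes of the even-numbered and the odd-numbered tangents. An envelope of $m+1$ equally spaced tangents is an average of $m$ maxout neurons, so $E$ and $O$ together cost $d$ neurons. On each cell of the grid, $E$ and $O$ are the tangents at the two endpoints of the cell, and up to constants their convex combinations are the tangents at all points in between. This is the initial situation on an interval of length $\delta$. The next layer can therefore repeat the step in all cells at once.
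\end{remark}

We close this section by writing out the network for width two. It starts from $E_0=0$ and $O_0=2x-1$, its layer $\ell$ consists of
\[
  E_\ell=\max\Big(E_{\ell-1},\;\frac{E_{\ell-1}+2O_{\ell-1}}3+\frac2{9^\ell}\Big),\qquad
  O_\ell=\max\Big(O_{\ell-1},\;\frac{2E_{\ell-1}+O_{\ell-1}}3+\frac2{9^\ell}\Big),
\]
and its output is $h=\frac12(E_L+O_L)+\frac38\,9^{-L}$. Each layer triples the number of pieces, whereas the width-two layers of \citet{hks2026} double it.

\section{Discussion and Limitations}\label{sec:discussion}

The results above determine the infimum of the uniform error for $x^2$ over all HyCNNs with given widths $d_\ell\geq2$: it is $1/(8\prod_\ell(d_\ell+1)^2)$ for $\tau=0$ and zero for $\tau>0$. For $\tau=0$ the restriction on the widths cannot simply be dropped. If all widths equal one, the two arguments of a neuron differ by a convex or a concave function. The proof of Proposition~\ref{prop:pieces}(ii) then allows only $2L$ pieces, which is less than $2^L$ for $L\geq3$.

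Like \eqref{eq:HKS}, Theorem~\ref{thm:main} puts no bound on the size of the weights. For $\tau>0$, our network with error $\varepsilon$ has an output weight of order $1/(\tau\varepsilon)$; the rescaling used by \citet{hks2026} also lets the weights grow with the precision. We do not revisit their extensions to monomials and to several variables, and we make no claim about training.

\appendix

\section*{Supplementary Material}

Appendix~\ref{app:lower} proves the lower bounds and Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. The two parts are independent, and neither relies on a result from the literature.

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proofs for the limits on expressivity}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:pieces}]
(i) Suppose that $\RR$ is divided into $k$ intervals on each of which $\bz_\ell$ is affine. For $\ell=0$ this holds with $k=1$. On each interval, a neuron of layer $\ell+1$ is a maximum of two affine functions and has at most one kink. Hence $k(d_{\ell+1}+1)$ intervals suffice for $\bz_{\ell+1}$. The output is affine wherever $\bz_L$ is.

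(ii) Each neuron has the form $\sigma(a(x))$ with $a$ convex, so $\{a\leq0\}$ is an interval. Apart from the kinks of the previous layer, the neuron can have kinks only at the endpoints of this interval. There are at most two of these, and at most one in the first layer, where $a$ is affine. Thus $f$ has at most $d_1+2\sum_{\ell\geq2}d_\ell$ kinks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $e(x)=x^2-g(x)$ and let $I=[c-r,c+r]$ be a piece of $g$. Both of the following expressions vanish on affine functions, so they can be evaluated on $(x-c)^2$ in place of $e$:
\[
  e(c-r)-2e(c)+e(c+r)=2r^2,\qquad
  \int_Ie(x)\operatorname{sign}\big(|x-c|-\tfrac r2\big)\,dx=\frac{r^3}2.
\]
Hence $\sup_I|e|\geq|I|^2/8$ and $\int_I|e|\geq|I|^3/16$. The longest piece has length at least $1/k$, and $\sum_I|I|^3\geq1/k^2$ by Jensen's inequality.
\end{proof}

\subsection{Proof for the approximation of quadratic functions}\label{app:main}

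The first lemma is a form of the familiar expansion of a convex polygonal function into hinges.

\begin{lemma}\label{lem:max}
Let $m\geq1$ and $a_i=\alpha+\beta i-\gamma i^2$ for $i=0,\dots,m$, where $\alpha,\beta\in\RR$ and $\gamma\geq0$. Then
\[
  \max(a_0,\dots,a_m)=\frac1m\sum_{i=1}^m\max\big(a_0,\;a_m+\gamma m(m+1-2i)\big).
\]
\end{lemma}

\begin{proof}
The increments $\Delta_i=a_i-a_{i-1}=\beta-\gamma(2i-1)$ are non-increasing, so the maximum is reached by adding all positive increments to $a_0$. That is,
\[
  \max(a_0,\dots,a_m)=a_0+\sum_{i=1}^m\max(0,\Delta_i)=\frac1m\sum_{i=1}^m\max(a_0,\,a_0+m\Delta_i).
\]
Since $a_0+\beta m=a_m+\gamma m^2$, we have $a_0+m\Delta_i=a_m+\gamma m(m+1-2i)$.
\end{proof}

\begin{lemma}\label{lem:induction}
Let $\tau=0$ and $d_1,\dots,d_L\geq2$, and put $\delta_0=1$ and $\delta_{\ell+1}=\delta_\ell/(d_{\ell+1}+1)$. There are hidden layers of widths $(d_1,\dots,d_L)$ and functions $t_\ell\colon[0,1]\to[0,\delta_\ell]$ such that, for $\ell=0,\dots,L$,
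\begin{align}\label{eq:invariant}
  x^2-\big(t_\ell(x)-s\big)^2\in\calA_\ell\qquad\text{for every }s\in[0,\delta_\ell].
\end{align}
\end{lemma}

\begin{proof}
For $\ell=0$ take $t_0(x)=x$, as $x^2-(x-s)^2$ is affine. Now assume \eqref{eq:invariant} for some $\ell<L$, and write $d=d_{\ell+1}$ and $\delta=\delta_{\ell+1}$. Since $(d+1)\delta=\delta_\ell$, the $d+2$ functions
\[
  p_k(x)=x^2-\big(t_\ell(x)-k\delta\big)^2,\qquad k=0,\dots,d+1,
\]
belong to $\calA_\ell$. Put
\[
  E=\max(p_0,p_2,p_4,\dots),\qquad O=\max(p_1,p_3,p_5,\dots).
\]
Both lists have at least two terms, because $d\geq2$. For fixed $x$, each list is a sequence as in Lemma~\ref{lem:max}, with $\gamma=4\delta^2$ independent of $x$. So the maximum of a list with $m+1$ terms is an average of $m$ functions $\max(f,g)$ with $f,g\in\calA_\ell$. The two lists together require $(d+2)-2=d$ such functions. By (R2) we may take them as the neurons of layer $\ell+1$, and then $E,O\in\calA_{\ell+1}$.

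The point $t_\ell(x)$ lies in an interval $[k\delta,(k+1)\delta]$ with $0\leq k\leq d$. One endpoint is a nearest even multiple of $\delta$ and the other is a nearest odd multiple, and the two distances add up to $\delta$. With $t_{\ell+1}(x)=\operatorname{dist}(t_\ell(x),2\delta\ZZ)\in[0,\delta]$, this gives
\[
  E=x^2-t_{\ell+1}^2,\qquad O=x^2-(t_{\ell+1}-\delta)^2.
\]
Expanding the squares, we find for every $\lambda\in[0,1]$ that
\[
  x^2-(t_{\ell+1}-\lambda\delta)^2=(1-\lambda)E+\lambda O+\lambda(1-\lambda)\delta^2.
\]
By (R1) this function lies in $\calA_{\ell+1}$, which is \eqref{eq:invariant} for $\ell+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=0$. By Lemma~\ref{lem:induction} with $s=\delta_L/2$, together with (R1) and (R3), there is a HyCNN of the required widths that on $[0,1]$ equals
\[
  h(x)=x^2-\big(t_L(x)-\delta_L/2\big)^2+\delta_L^2/8.
\]
The subtracted square lies in $[0,\delta_L^2/4]$. Hence $|h(x)-x^2|\leq\delta_L^2/8$, which is \eqref{eq:main}.

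Let $\tau>0$ and $\eta>0$. Take every neuron of the first layer to be $\overline\sigma_\tau(\tau\eta x,-\tau\eta x)=\tau\log2+\tau\log\cosh(\eta x)$. Take every later neuron to be $\overline\sigma_\tau(z,z)=z+\tau\log2$, where $z$ is a neuron of the previous layer. With $z$ a neuron of layer $L$, the output
\[
  h(x)=\frac{2}{\tau\eta^2}\,\big(z-L\tau\log2\big)=\frac2{\eta^2}\log\cosh(\eta x)
\]
is a HyCNN. Since $\log\cosh u=u^2/2+O(u^4)$, it converges to $x^2$ uniformly on $[0,1]$ as $\eta\to0$.
\end{proof}

\end{document}
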